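# STABLE COUNTER-EXAMPLES FOR THE BFGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BFGS method is known to cycle on certain specially built nonconvex functions. We show that cycling can survive every small $C^3$ perturbation of the objective function, so that it cannot be excluded by assuming the function to be generic. First, for every $n\ge2$ and for Wolfe constants $\delta_1<1/39$ and $\delta_2\ge1/6$, there is an open set of functions, starting points and starting matrices on which some sequence of strong Wolfe steps cycles round three nonstationary points. Secondly, for $n=4$ there is an open set of functions on each of which, from suitable starting data, the method with exact line searches cycles round seven nonstationary points. On the same functions, again from suitable starting data, it also cycles with unit steps that satisfy the strong Wolfe conditions with $\delta_1\le0.019$. All these functions have bounded level sets.

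**Keywords.** unconstrained optimization, quasi-Newton method, exact line search, Wolfe line search, nonconvex, generic function, global convergence.

## 1. The BFGS algorithm

We study the BFGS algorithm for minimizing a smooth function $f$ on $\mathcal R^n$. Write $g_k=\nabla f(x_k)$.

**Algorithm 1.1**

*Step 0. Choose $x_1$ and a symmetric positive definite matrix $B_1$. Put $k:=1$.*

*Step 1. Stop if $g_k=0$. Otherwise choose $\alpha_k>0$ and put*
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

*Step 2. With $y_k=g_{k+1}-g_k$, put*
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$
*Increase $k$ by one and return to Step 1.*

The line search is *exact* if $x_{k+1}$ is a global minimizer of $f$ on the search ray. The *strong Wolfe conditions* are
$$f(x_{k+1})-f(x_k)\le\delta_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|, \tag{1.3}$$
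where $0<\delta_1<\delta_2<1$. They imply the ordinary Wolfe conditions. Typical values are $\delta_1\le0.01$ and $\delta_2=0.9$, and a typical implementation takes $\alpha_k=1$ whenever this step is acceptable.

Powell [9] proved global convergence under the Wolfe conditions for convex functions. Dai [1] showed that the result does not extend to nonconvex functions, using an eight-point cycle of Powell [10] and a new six-point cycle. Mascarenhas [6] gave a three-dimensional example with exact line searches, and later examples with bounded level sets [7, 8]. The examples of Dai [2] and Mascarenhas [8] have steps that are both exact and of unit steplength, and the function in [2] is a polynomial in four variables. Diao [3] has treated arbitrary Wolfe constants, with unbounded iterates.

In each of these works the iterates are prescribed first and a function is then fitted to them. This leaves open an attractive explanation of the practical success of the method, namely that it is globally convergent for all but exceptional functions.

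A count of the cyclic points supports this explanation. In [1, 2, 6, 10] the iterates approach $m$ points at which one affine subspace, of dimension $p$ say, is tangent to one level set of $f$. By the multijet transversality theorem [5], a generic function admits such a configuration only if
$$m\le(p+1)(n-p)+1, \tag{1.4}$$
the right side being the number of parameters of the subspace and the level. The bound is 3 for the cycles of six and eight points in [1, 10], 4 for the octagon in [6], and 7 for the octagon in [2]. Thus none of these configurations occurs for a generic function. The question pursued in [1], of how few cyclic points are possible, is therefore tied to the question of whether failure is exceptional.

We give two cycles that attain equality in (1.4), and we prove that they persist under all small perturbations of $f$. To our knowledge, they are the first smooth counter-examples shown to have this property. A general persistence result is proved in §2. The cycles, with three and seven points, are given in §3 and §4. The theorems summarized in the abstract are proved in §5, and their limitations are discussed in §6.

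## 2. Persistence of cycles

We use the notation
$$\varepsilon_k=-g_k^Ts_k,\qquad \kappa_k=s_k^Ty_k/\varepsilon_k,\qquad \theta_k=\varepsilon_{k+1}/\varepsilon_k .$$
The algorithm and the conditions (1.3) are invariant under affine changes of variables.

Fix distinct points $a_1,\dots,a_m\in\mathcal R^p$ and nonzero vectors $G_1,\dots,G_m\in\mathcal R^q$, extended with period $m$. Fix also a *step rule*, which is one of
$$\alpha_k=1\ \text{ for all }k,\qquad\text{or}\qquad g_{k+1}^Ts_k=r_k\,g_k^Ts_k\ \text{ for all }k, \tag{2.1}$$
where the $r_k$ are given constants of period $m$.

A *model cycle* consists of a number $\Theta\in(0,1)$ and two-sided sequences
$$x_k=(a_k,v_k),\qquad g_k=(\gamma_k,G_k),\qquad B_k\succ0,\qquad \alpha_k>0.$$
They are required to satisfy (1.1), (1.2), (2.1), $s_k^Ty_k>0$, and
$$v_{k+m}=\Theta v_k,\quad \gamma_{k+m}=\Theta\gamma_k,\quad \alpha_{k+m}=\alpha_k,\quad
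B_{k+m}=\begin{pmatrix}\Theta B_k^{uu}&B_k^{uv}\\ B_k^{vu}&\Theta^{-1}B_k^{vv}\end{pmatrix}. \tag{2.2}$$
Here $u$ and $v$ denote the variables in $\mathcal R^p$ and $\mathcal R^q$. No objective function is involved so far.

We remove a scaling freedom by prescribing one $\varepsilon_k$. The equations for one period then form a square system in $\Theta$ and the $(\gamma_k,v_k,B_k,\alpha_k)$. The cycle is *nondegenerate* if the Jacobian of this system is nonsingular. In checking this, we may differentiate any relation that follows from the equations by rational operations with nonzero denominators.

Now let $n=p+l+q$ with $l\ge0$, and write $x=(u,w,v)$. Choose a polynomial map $G$ of degree less than $m$ with $G(a_k)=G_k$, and put
$$f_0(u,w,v)=\prod_{k=1}^m\|u-a_k\|^2+G(u)^Tv+\tfrac12\|v\|^2+\tfrac12\|w\|^2. \tag{2.3}$$
Completing the square in $v$ shows that $f_0$ is coercive. Let $\Omega$ be a closed ball with the points $(a_k,0,0)$ in its interior. We impose two conditions.

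**(T1)** The vectors $(G_k^Th(a_k)-c)_{k=1}^m$, with $h:\mathcal R^p\to\mathcal R^q$ affine and $c\in\mathcal R$, fill $\mathcal R^m$.

**(T2)** If $l>0$, the vectors $(h(a_k)-\xi^TG_k)_{k=1}^m$, with $h:\mathcal R^p\to\mathcal R$ affine and $\xi\in\mathcal R^q$, fill $\mathcal R^m$.

**Proposition 2.1** *Suppose that there is a nondegenerate model cycle and that (T1) and (T2) hold. Let $\epsilon>0$. For every $f$ sufficiently close to $f_0$ in $C^3(\Omega)$ there is an infinite run of Algorithm 1.1 in $\Omega$, obeying the step rule, with the following properties.*

*(i) The iterates converge cyclically to $m$ distinct nonstationary points, which tend to the points $(a_k,0,0)$ as $f\to f_0$. The affine hull of these points is tangent at each of them to one level set of $f$.*

*(ii) For all $k$, the numbers $\kappa_k$ and $(f(x_k)-f(x_{k+1}))/\varepsilon_k$ are within $\epsilon$ of the model values of $\kappa_k$ and $(G_k^Tv_k-G_{k+1}^Tv_{k+1})/\varepsilon_k$.*

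*(iii) The starting point and matrix depend continuously on $f$.*

**Proof** *Choice of coordinates.* For affine maps $h,h'$, a matrix $\Lambda$ and a number $c$, put
$$\tilde f(u,w,v)=f\big(u,\;w+h'(u),\;v+h(u)-\Lambda w\big)-c .$$
Consider the following equations in $h,h',\Lambda,c$ and $\tilde a_1,\dots,\tilde a_m$:
$$\tilde f=0,\quad \nabla_w\tilde f=0,\quad \nabla_u\tilde f=0\qquad\text{at }(\tilde a_k,0,0),\quad k=1,\dots,m. \tag{2.4}$$
For $f=f_0$ they hold with $\tilde a_k=a_k$ and all other unknowns zero. The linearizations of the first two groups are $G_k^Th(a_k)-c$ and $h'(a_k)-\Lambda^TG_k$, which are onto by (T1) and (T2). The linearization of the third group can then be solved for the variations of the $\tilde a_k$, since $\nabla^2_{uu}f_0(a_k,0,0)\succ0$.

By the implicit function theorem, (2.4) has a solution that depends continuously on $f$ near $f_0$. We work with $\tilde f$ from now on. Put $\tilde G_k=\nabla_v\tilde f(\tilde a_k,0,0)$. By nondegeneracy, the data $(\tilde a_k,\tilde G_k)$ have a model cycle that depends continuously on $f$.

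*Scaling.* Let $D(e)=\mathrm{diag}(I_p,eI_l,e^2I_q)$. Put $e_k=\sqrt{\varepsilon_k}$, $t_k=e_{k+1}/e_k$ and
$$\hat x_k=D(e_k)^{-1}x_k=(u_k,\hat w_k,\hat v_k),\quad \hat g_k=e_k^{-2}D(e_k)g_k,\quad \hat B_k=e_k^{-2}D(e_k)B_kD(e_k).$$
Equations (1.1), (1.2) and (2.1) keep their form when $(x_k,g_k,B_k)$ is replaced by $(\hat x_k,\hat g_k,\hat B_k)$ and $(x_{k+1},g_{k+1},B_{k+1})$ by
$$D(t_k)\hat x_{k+1},\qquad t_k^2D(t_k)^{-1}\hat g_{k+1},\qquad t_k^2D(t_k)^{-1}\hat B_{k+1}D(t_k)^{-1}.$$
The definition of $e_k$ becomes the equation $\hat g_k^T(D(t_k)\hat x_{k+1}-\hat x_k)=-1$.

We take the first block $\hat\gamma_k$ of $\hat g_k$ as an unknown in place of $u_k$. This is possible because
$$\nabla_u\tilde f(u_k,e_k\hat w_k,e_k^2\hat v_k)=e_k^2\hat\gamma_k$$
defines $u_k$ near $\tilde a_k$ as a $C^2$ function of $(\hat\gamma_k,\hat w_k,\hat v_k,e_k)$, also at $e_k=0$. By (2.4), $\nabla_w\tilde f(x_k)$ vanishes at $e_k=0$. Hence
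$$\hat g_k=\big(\hat\gamma_k,\ e_k^{-1}\nabla_w\tilde f(x_k),\ \nabla_v\tilde f(x_k)\big)$$
is a $C^1$ function of the same variables. At $e_k=0$ we have $u_k=\tilde a_k$ and $\hat g_k=(\hat\gamma_k,\Sigma_k\hat w_k,\tilde G_k)$ for some matrix $\Sigma_k$.

For $j\ge0$, collect the unknowns $(\hat\gamma_k,\hat w_k,\hat v_k,\hat B_k,\alpha_k,t_k)$ with $mj<k\le mj+m$ in a vector $X_j$, and put $E_j=e_{mj+1}$. The equations become
$$\Phi_f(X_j,X_{j+1},E_j)=0,\qquad E_{j+1}=\pi(X_j)E_j, \tag{2.5}$$
where $\pi(X_j)$ is the product of the $t_k$ in the period. The map $\Phi_f$ has as many components as $X_j$. It is $C^1$, and it depends continuously on $f$ in the $C^1$ norm.

Supplement the scaled model cycle by $\hat w_k=0$, by the identity as the $ww$ block of $\hat B_k$, and by zero in the other new blocks. This gives a point $X^*(f)$ with $\Phi_f(X^*,X^*,0)=0$. For $f=f_0$ we have $\pi(X^*)=\sqrt\Theta$.

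*The linearized equations.* Let $M_0$ and $M_1$ be the derivatives of $\Phi_{f_0}$ in its first two arguments at $(X^*,X^*,0)$. The recurrence $M_0Z_j+M_1Z_{j+1}=0$ splits into two parts.

One part involves only $\hat w_k$ and the blocks of $\hat B_k$ with an index $w$. It gives their values at $k+1$ explicitly in terms of their values at $k$. The other part is the linearization of the model equations, and by nondegeneracy it has no nonzero solution with $Z_{j+1}=Z_j$.

Each part therefore has nonzero solutions with $Z_{j+1}=zZ_j$ for only finitely many $z$. So we can choose $\lambda\in(\sqrt\Theta,1)$ such that $M_0+zM_1$ is nonsingular on $|z|=\lambda$.

Let $\ell_\lambda$ be the Banach space of sequences with norm $\sup_{j\ge0}\lambda^{-j}\|Z_j\|$. Write $(M_0+zM_1)^{-1}=\sum_{i=-\infty}^{\infty}N_iz^i$ near $|z|=\lambda$, so that $\sum\|N_i\|\lambda^i<\infty$. For $b\in\ell_\lambda$, extended by zero to negative indices, the formula $Z_j=\sum_iN_ib_{j+i}$ gives a solution of $M_0Z_j+M_1Z_{j+1}=b_j$. It defines a bounded operator on $\ell_\lambda$.

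*The nonlinear equations.* Put $X_j=X^*(f)+Z_j$ and add the equation $E_0=\eta$ to (2.5). We obtain an equation for $(Z,E)\in\ell_\lambda$, which holds at $(Z,E)=0$ when $\eta=0$. Its left side and the derivative in $(Z,E)$ are continuous in $(Z,E,\eta,f)$.

At the origin, with $f=f_0$, this derivative has a bounded right inverse. Indeed, we first solve for $E$ by forward recursion, using $\sqrt\Theta<\lambda$, and then for $Z$ as above. The implicit function theorem gives a solution that is continuous in $(\eta,f)$ near $(0,f_0)$ and vanishes at that point.

Fix a small $\eta>0$. All $e_k$ are then positive and tend to zero. The $X_j$ stay close to $X^*(f_0)$ and tend to $X^*(f)$. In particular $B_k\succ0$, $\alpha_k>0$ and $g_k\ne0$. Undoing the scaling gives a run with limit points $(\tilde a_k,0,0)$ and limit gradients $(0,0,\tilde G_k)\neq0$. This and (2.4) prove (i) and (iii). Finally,
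$$\tilde f(x_k)/\varepsilon_k=\tilde G_k^T\hat v_k+O(\|\hat w_k\|^2+e_k),$$
so (ii) holds when $\eta$ and $f-f_0$ are small enough. $\square$

The last part of the proof is the classical Lyapunov–Perron method. The kinship between BFGS cycles and stable manifolds was pointed out in [8]. Xie [11] uses the stable manifold of a rescaled return map for certain nonsmooth convex examples.

## 3. A cycle with three points

Let $p=q=1$ and $m=3$. We use the second rule in (2.1), with
$$(a_1,a_2,a_3)=(-41,0,1),\quad (G_1,G_2,G_3)=(1,3,1),\quad (r_1,r_2,r_3)=(0,0,-\tfrac16). \tag{3.1}$$
The vectors $(1,1,1)$, $(1,3,1)$ and $(-41,0,1)$ are independent, so both (T1) and (T2) hold.

**Lemma 3.1** *The data (3.1) have a nondegenerate model cycle, and it satisfies $G_kv_k-G_{k+1}v_{k+1}\ge\varepsilon_k/39$.*

**Proof** Write $s_k=\Delta_k(1,b_k)$, where $\Delta_k=a_{k+1}-a_k$, and put $\tau_k=\varepsilon_k/\Delta_k$. The first two terms on the right of (1.2) form a matrix that annihilates $s_k$. It therefore equals $c_k(-b_k,1)^T(-b_k,1)$ with $c_k>0$. Put $Y_k=G_{k+1}-G_k$ and $U_k=G_{k+1}-r_kG_k$, and note that $\kappa_k=1-r_k$.

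After the shear that makes $s_k$ horizontal, we have
$$g_{k+1}=(-r_k\tau_k,G_{k+1}),\qquad y_k=(\kappa_k\tau_k,Y_k),\qquad B_{k+1}=\mathrm{diag}(0,c_k)+\frac{y_ky_k^T}{\kappa_k\varepsilon_k}.$$
The condition that $B_{k+1}s_{k+1}$ be parallel to $g_{k+1}$, and the definition of $\tau_{k+1}$, give
$$b_{k+1}-b_k=-\frac{\kappa_k\tau_kU_k}{Y_kU_k+\kappa_kr_kc_k\varepsilon_k},\qquad \tau_{k+1}=r_k\tau_k-G_{k+1}(b_{k+1}-b_k). \tag{3.2}$$
If $r_k=0$, then $g_{k+1}^TB_{k+1}^{-1}g_{k+1}=G_{k+1}^2/c_k$. The next update then subtracts exactly $\mathrm{diag}(0,c_k)$, and so $c_{k+1}=Y_k^2/\varepsilon_k$.

We normalize $\varepsilon_1=82$. These formulae give successively:

| $k$ | $\Delta_k$ | $\tau_k$ | $\varepsilon_k$ | $c_k$ | $b_{k+1}-b_k$ |
|---|---|---|---|---|---|
| 1 | $41$ | $2$ | $82$ | not needed | $-1$ |
| 2 | $1$ | $3$ | $3$ | $2/41$ | $3/2$ |
| 3 | $-42$ | $-3/2$ | $63$ | $4/3$ | $-1/8$ |

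Hence $\tau_4=3/8$ and $\Theta=3/16$. The relations $b_4=\Theta b_1$ and $v_4=\Theta v_1$ now give
$$(b_1,b_2,b_3)=\Big(-\frac6{13},-\frac{19}{13},\frac1{26}\Big),\qquad (v_1,v_2,v_3,v_4)=\frac1{13}(352,106,87,66).$$
Next, $\gamma_k=-\tau_k-b_kG_k$. The matrix $B_4$ is determined by $c_3$, and it determines $c_4>0$. We must take $c_1=\Theta c_4$, and this value does not affect the table.

Extend these quantities by (2.2). The matrices given by (1.2) are positive definite, because $c_k>0$ and $\kappa_k\varepsilon_k>0$. By (3.2) and $\varepsilon_k>0$, equation (1.1) holds with $\alpha_k>0$. Thus we have a model cycle. Every unknown has been determined by rational operations with nonzero denominators, so the cycle is nondegenerate.

The ratios $(G_kv_k-G_{k+1}v_{k+1})/\varepsilon_k$ are $17/533$, $77/13$ and $1/39$. $\square$

## 4. A cycle with seven points

Let $p=q=2$, $l=0$ and $m=7$, and identify $\mathcal R^2$ with the complex plane. Put $\omega=e^{2\pi i/7}$, $\zeta=\omega^2$ and
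$$a_k=\frac{\omega^k}{\omega-1},\qquad G_k=\zeta^k. \tag{4.1}$$
The use of two plane rotations follows Dai [2]; see also [7, 8].

A real affine map has the form $h(u)=h_0+h_1u+h_2\bar u$ with complex coefficients. In $G_k^Th(a_k)=\mathrm{Re}(\omega^{-2k}h(a_k))$, its three terms supply the frequencies $\pm2$, $\pm1$ and $\pm3$. Together with the constants, these are all the frequencies modulo 7. Thus (T1) holds.

**Lemma 4.1** *The data (4.1) have a model cycle with $\alpha_k=1$, $g_{k+1}^Ts_k=0$ and $G_k^Tv_k-G_{k+1}^Tv_{k+1}>0.0196\,\varepsilon_k$.*

**Proof** Put $c=\omega+\bar\omega$ and $c'=\zeta+\bar\zeta$. The left side of
$$(2-c')\theta^2-(2+3c-2c'-cc')\theta+1+2c-2c'=0 \tag{4.2}$$
is positive at $\theta=0$ and equals $(1-c)(1-c')<0$ at $\theta=1$. Let $\theta=0.86419\ldots$ be its root in $(0,1)$. Define
$$(\mu_1,\mu_2,\mu_3,\mu_4)=(\omega,\bar\omega,\theta\zeta,\theta\bar\zeta),\qquad \nu_j=\theta/\mu_j,$$
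$$\chi(z)=\prod_j(z-\mu_j),\qquad \psi(z)=\prod_j(z-\nu_j),\qquad d=(1-\theta)(c-c'),$$
$$Q(z)=z^2-\theta z+\theta,\qquad T(z)=z^2+(\theta-c-\theta c')z+\theta-d .$$
Comparing coefficients gives
$$\psi-\chi=d\,z(z^2-\theta),\qquad QT-\chi=d\,(z^2-\theta), \tag{4.3}$$
where equality of the coefficients of $z^2$ in the second identity is (4.2).

Define $\sigma_j$ by the partial fraction expansion
$$\sum_j\frac{\sigma_j}{z-\mu_j}=-\frac{zT(z)}{\chi(z)}.$$
Letting $z\to\infty$ and $z=0$ gives $\sum\sigma_j=-1$ and $\sum\nu_j\sigma_j=0$. No $\nu_i$ equals any $\mu_j$, so we may put
$$\beta_{ij}=\theta\,\frac{\nu_i\nu_j-\nu_i-\nu_j}{\nu_i\nu_j-\theta}=\nu_i-\frac{Q(\nu_i)}{\nu_i-\mu_j}.$$
At $z=\nu_i$, (4.3) gives
$$\sum_j\beta_{ij}\sigma_j=z\,\frac{QT-\chi}{\chi}=\frac{\psi-\chi}{\chi}=-1 .$$

Represent $\mathcal R^4$ and its dual by vectors $(z_1,\bar z_1,z_3,\bar z_3)$, paired bilinearly, and set
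$$s_k=(\sigma_j\mu_j^k)_j,\qquad g_k=(\nu_j^k)_j,\qquad (B_k)_{ij}=(\nu_i\nu_j/\theta)^k\beta_{ij}.$$
The identities above say that
$$B_ks_k=-g_k,\quad g_k^Ts_k=-\theta^k,\quad g_{k+1}^Ts_k=0,\quad B_{k+1}-B_k=\theta^{-k}(y_ky_k^T-g_kg_k^T).$$
These give (1.1) and (1.2) with $\alpha_k=1$.

To three decimals,
$$\beta_{12}=2.436,\quad |\beta_{11}|=0.953,\quad \beta_{34}=9.195,\quad |\beta_{33}|=1.154,\quad |\beta_{13}|=0.862,\quad |\beta_{14}|=0.504 .$$
The quadratic form of $B_0$ is therefore at least $2(1.4|z_1|^2-2.8|z_1||z_3|+8|z_3|^2)$. Thus $B_0$ is positive definite, and so is every $B_k$, being congruent to $B_0$.

The real monic polynomial $T$ has constant term $0.634\ldots\ne1$, so $T(\omega)\ne0$ and $\sigma_1\ne0$. In the coordinates $u=z_1/\sigma_1$ and $v=2z_3$ we obtain (4.1) and (2.2), with $\Theta=\theta^7$ and $v_k=2\sigma_3\mu_3^k/(\mu_3-1)$. Finally,
$$\frac{G_k^Tv_k-G_{k+1}^Tv_{k+1}}{\varepsilon_k}=2(1-\theta)\,\mathrm{Re}\,\frac{\sigma_3}{\mu_3-1}=0.0197\ldots.\qquad\square$$

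**Lemma 4.2** *This cycle is nondegenerate for the rule $\alpha_k=1$, and also for the rule $g_{k+1}^Ts_k=0$.*

**Proof** We derive some equations that hold for either rule, and show that they force every variation to vanish.

*Reduced equations.* Put $H_k=B_k^{-1}$. The inverse form of (1.2) shows that $H_{k+1}-H_k=s_kb^T+bs_k^T$ for some vector $b$. Since $H_{k+1}y_k=s_k$, we have
$$H_{k+1}g_k=-s_k-s_{k+1}/\alpha_{k+1},\qquad y_k^Ts_{k+1}=\alpha_{k+1}(1-\kappa_k)\varepsilon_k. \tag{4.4}$$
Applying $H_{k+1}-H_k$ to $g_k$ determines $b$, and gives
$$\varepsilon_k(H_{k+1}-H_k)=\Big(\kappa_k-\frac1{\alpha_k}-\frac{\theta_k}{\alpha_{k+1}}\Big)s_ks_k^T+\frac{s_ks_{k+1}^T+s_{k+1}s_k^T}{\alpha_{k+1}}. \tag{4.5}$$

Let $R$ be the rotation through $2\pi/7$, and put
$$P_k=\varepsilon_kR^{-k}H_k^{uu}R^k,\qquad V_k=\varepsilon_kR^{-2k}B_k^{vv}R^{2k}.$$
By (2.2), these matrices and the numbers $\theta_k,\kappa_k,\alpha_k$ have period 7. We describe a symmetric $2\times2$ matrix $M$ by its three components $M^0=M_{11}+M_{22}$ and $M^\pm=M_{11}-M_{22}\pm2iM_{12}$. For $j=0,+,-$, let
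$$\rho_j=1,\ \zeta^2,\ \bar\zeta^2;\qquad Y_j=2-c',\ (\zeta-1)^2,\ (\bar\zeta-1)^2;$$
$$\rho'_j=1,\ \omega^2,\ \bar\omega^2;\qquad W_j=c,\ 2\omega,\ 2\bar\omega .$$
The $vv$ block of (1.2) and the $uu$ block of (4.5) read
$$\begin{aligned}
\rho_jV_{k+1}^j&=\theta_k\big(V_k^j-\alpha_k+Y_j/\kappa_k\big),\\
\rho_j'P_{k+1}^j&=\theta_k\big(P_k^j+\kappa_k-1/\alpha_k+(W_j-\theta_k)/\alpha_{k+1}\big).
\end{aligned} \tag{4.6}$$
The Schur complement of $B_k^{vv}$ in $B_k$ is $(H_k^{uu})^{-1}$. Hence the identities $s_k^TB_ks_k=\alpha_k\varepsilon_k$ and $\det B_{k+1}=(\kappa_k/\alpha_k)\det B_k$ become
$$\frac{(P_k^{-1})_{11}}{\alpha_k}+\alpha_k(V_k^{-1})_{11}=1,\qquad \frac{\det V_{k+1}}{\det P_{k+1}}=\frac{\kappa_k}{\alpha_k}\,\frac{\det V_k}{\det P_k}. \tag{4.7}$$
The cycle of Lemma 4.1 is the constant solution $\theta_k=\theta$, $\kappa_k=\alpha_k=1$, with
$$V^j=\frac{\theta(Y_j-1)}{\rho_j-\theta},\qquad P^j=\frac{\theta(W_j-\theta)}{\rho_j'-\theta}.$$
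Numerically,
$$V\approx\begin{pmatrix}4.8382&0.5244\\0.5244&4.3572\end{pmatrix},\qquad P\approx\begin{pmatrix}1.4426&-0.4201\\-0.4201&0.9932\end{pmatrix}.$$

*Variations of the reduced quantities.* An element of the kernel of the Jacobian gives a 7-periodic solution of the linearization of (4.6)–(4.7). The coefficients do not depend on $k$. It therefore suffices to consider variations of $(\theta_k,\kappa_k,\alpha_k,V_k,P_k)$ of the form $z^k(\theta\xi,\dot\kappa,\dot\alpha,\dot V,\dot P)$ with $z^7=1$. By complex conjugation we may assume that $z\in\{1,\omega,\omega^2,\omega^3\}$. From (4.6),
$$\dot V^j=\frac{\rho_jV^j\xi-\theta Y_j\dot\kappa-\theta\dot\alpha}{\rho_jz-\theta},\qquad
\dot P^j=\frac{(\rho_j'P^j-\theta^2)\xi+\theta\dot\kappa+\theta\big(1-z(W_j-\theta)\big)\dot\alpha}{\rho_j'z-\theta}.$$
From (4.7), the two linear forms
$$\begin{aligned}
L_1&=(P^{-1}\dot PP^{-1}+V^{-1}\dot VV^{-1})_{11}+(P^{-1}-V^{-1})_{11}\,\dot\alpha,\\
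L_2&=(z-1)\,\mathrm{tr}(V^{-1}\dot V-P^{-1}\dot P)-\dot\kappa+\dot\alpha
\end{aligned}$$
must vanish. Their coefficients are explicit algebraic numbers. To within $10^{-3}$, they are as follows.

| $z$ | form | $\xi$ | $\dot\kappa$ | $\dot\alpha$ |
|---|---|---|---|---|
| $1$ | $L_1$ | $6.084$ | $1.786$ | $1.786$ |
| | $L_2$ | $0$ | $-1$ | $1$ |
| $\omega$ | $L_1$ | $-0.259-0.897i$ | $-0.341-0.188i$ | $0.332-0.203i$ |
| | $L_2$ | $0.446+0.218i$ | $-2.456-0.106i$ | $0.299-0.075i$ |
| $\omega^2$ | $L_1$ | $0.114-1.027i$ | $0.628+0.779i$ | $0.505-0.864i$ |
| | $L_2$ | $1.730-0.229i$ | $-1.915+1.879i$ | $1.345-0.743i$ |
| $\omega^3$ | $L_1$ | $-0.638-0.269i$ | $-0.105+0.053i$ | $-0.063-0.100i$ |
| | $L_2$ | $0.137-0.205i$ | $-1.371+0.225i$ | $0.222-0.014i$ |

Under the rule $\alpha_k=1$ we have $\dot\alpha=0$. The four remaining $2\times2$ determinants have moduli $6.08$, $2.48$, $1.07$ and $0.96$. Under the other rule we have $\dot\kappa=0$, and the moduli are $6.08$, $0.41$, $1.29$ and $0.13$. The error in each modulus is below $0.02$. So for either rule the variations of $\theta_k,\kappa_k,\alpha_k,V_k,P_k$ vanish, and hence so do those of $\varepsilon_k$ and $\Theta$.

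*The remaining unknowns.* Put $A_k=-(B_k^{vv})^{-1}B_k^{vu}$, so that $(B_ks)^v=B_k^{vv}(s^v-A_ks^u)$ for every vector $s$. By (1.1), (1.2) and (4.4), each of
$$B_ks_k,\qquad B_{k+1}s_k,\qquad B_ks_{k+1},\qquad B_{k+1}s_{k+1}$$
is a combination of $g_k$ and $g_{k+1}$ whose coefficients depend only on the $\varepsilon$'s, $\kappa$'s and $\alpha$'s. The $v$ components of these four vectors therefore have zero variation.

Denoting variations by dots, we obtain $\dot s^v=\dot A_ks^u=\dot A_{k+1}s^u$ for both $s=s_k$ and $s=s_{k+1}$. The vectors $s_k^u=\omega^k$ and $s_{k+1}^u=\omega^{k+1}$ are independent, so $\dot A_{k+1}=\dot A_k$. Since $A_{k+7}=\Theta A_k$, it follows that $\dot A_k=0$, and then $\dot s_k=0$.

The matrix $B_k$ is determined by $H_k^{uu}$, $B_k^{vv}$ and $A_k$, so $\dot B_k=0$. Now (1.1) gives $\dot g_k=0$. Finally, $\dot v_{k+1}=\dot v_k$ and $v_{k+7}=\Theta v_k$ give $\dot v_k=0$. $\square$

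## 5. Nonconvergence on open sets of functions

In this section $\|\cdot\|_{C^3}$ is the supremum over $\mathcal R^n$ of the derivatives of orders zero to three. A function at finite distance from a coercive function is coercive, and so has bounded level sets. We say that a run *cycles round $m$ nonstationary points* if the $m$ subsequences $\{x_{mj+k}\}_j$ converge to distinct nonstationary points. In that case $\inf_k\|g_k\|>0$.

**Theorem 5.1** *Let $0<\delta_1\le0.019$ and $\delta_1<\delta_2<1$. There are a coercive polynomial $f_0$ on $\mathcal R^4$ and a number $\eta>0$ such that every $f\in C^3(\mathcal R^4)$ with $\|f-f_0\|_{C^3}<\eta$ has both of the following properties.*

*(a) For suitable $x_1$ and $B_1$, the BFGS algorithm with exact line searches cycles round seven nonstationary points. The minimizer on each search ray is unique and satisfies (1.3).*

*(b) For suitable $x_1$ and $B_1$, the BFGS algorithm with $\alpha_k\equiv1$ cycles round seven nonstationary points, and every step satisfies (1.3).*

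**Proof** Take $f_0$ from (2.3) and (4.1). By Lemmas 4.1 and 4.2, Proposition 2.1 applies to both rules. For small $\epsilon$, both runs satisfy $|\kappa_k-1|\le\delta_2$ and
$$f(x_k)-f(x_{k+1})\ge0.019\,\varepsilon_k. \tag{5.1}$$
This gives (1.3) and proves (b).

For (a), consider the run with $g_{k+1}^Ts_k=0$, and put $\phi_k(t)=f(x_k+ts_k)-\lim_jf(x_j)$. A line through two adjacent vertices of the heptagon contains no other vertex. On that line, in the plane $v=0$, the function $f_0$ is therefore positive except for two nondegenerate zeros.

Along each residue class modulo 7, $\phi_k$ converges in $C^2$ on bounded intervals. By Proposition 2.1(i), the limit and its derivative vanish at $t=0$ and $t=1$. If $\eta$ is small, the limit has a positive second derivative near these two points and is positive at all other points.

Since $f$ is coercive, the following holds for all large $k$. The second derivative $\phi_k''$ exceeds a positive constant on fixed intervals about 0 and 1, and $\phi_k$ exceeds a positive constant outside them.

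On the interval about 1, the unique minimizer is $t=1$, because $\phi_k'(1)=0$. On the interval about 0, the equation $\phi_k'(0)=-\varepsilon_k$ gives $\phi_k(t)\ge\phi_k(0)-O(\varepsilon_k^2)$. By (5.1), this exceeds $\phi_k(1)$ for large $k$. As $\phi_k(1)\to0$, the point $t=1$ is eventually the unique global minimizer. Discarding finitely many iterations proves (a). $\square$

Part (b) applies to every line search that tries $\alpha_k=1$ first and accepts it when (1.3) holds. By Dixon's theorem [4], part (a) also applies to the DFP method and to the methods of the Broyden family between BFGS and DFP.

In the setting of [1, Theorem 3.1], where any Wolfe step is allowed, the starting data may be perturbed as well as the function.

**Theorem 5.2** *Let $n\ge2$, $0<\delta_1<1/39$ and $1/6\le\delta_2<1$. There are a coercive function $f_1\in C^\infty(\mathcal R^n)$, a point $\bar x$ and a number $\eta>0$ with the following property. Whenever*
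$$\|f-f_1\|_{C^3}+\|x_1-\bar x\|+\|B_1-I\|<\eta,$$
*there are steplengths satisfying (1.3) for which the BFGS algorithm cycles round three nonstationary points.*

**Proof** Apply Proposition 2.1 to Lemma 3.1, with $l=n-2$. For $f$ near $f_0$ in $C^3(\Omega)$, we obtain a cycling run that satisfies (1.3). Its starting data $(x(f),B(f))$ are continuous in $f$. We shall modify $f_0$ outside $\Omega$ so that these data can be reached from an open set.

*Backward steps.* Put $(x_0,B_0)=(x(f_0),B(f_0))$ and $g_0=\nabla f_0(x_0)$. Given $(x_k,g_k,B_k)$ with $k\le0$, choose $s$ such that
$$|g_k^Ts|<\delta_2(s^TB_ks-g_k^Ts) \tag{5.2}$$
and such that $x_k-s$ is outside $\Omega$ and differs from the points already chosen. These vectors $s$ form a nonempty open set. Put $y=B_ks$ and
$$x_{k-1}=x_k-s,\qquad g_{k-1}=g_k-y,\qquad B_{k-1}=B_k-\frac{yy^T}{s^Ty}-\frac{g_{k-1}g_{k-1}^T}{g_{k-1}^Ts}. \tag{5.3}$$
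By (5.2) we have $g_{k-1}^Ts<0$, so $B_{k-1}\succ0$. The unit step from $(x_{k-1},B_{k-1})$ leads to $(x_k,B_k)$.

Assign to $x_{k-1}$ a function value so large that (1.3) holds strictly. Assign to it also a Hessian $\Gamma_{k-1}$ such that $\Gamma_{k-1}-B_k$ is nonsingular. Any finite chain $x_{-J},\dots,x_0$ built in this way is realized by a smooth, compactly supported modification $f_1$ of $f_0$ outside $\Omega$.

Each map $(x_{k-1},B_{k-1},\alpha_{k-1})\mapsto(x_k,B_k)$ is a submersion at the chain. Indeed, for $(x,B)$ near $(x_k,B_k)$, the equation $B(x-x')=\nabla f_1(x)-\nabla f_1(x')$ has a smooth solution $x'$ near $x_{k-1}$. Then (5.3) provides a smooth right inverse.

*Control by the steplengths.* Among all chains with $J\ge1$, choose one for which the derivative of
$$(\alpha_{-J},\dots,\alpha_{-1})\mapsto(x_0,B_0) \tag{5.4}$$
has the largest rank. We claim that this derivative is onto.

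Otherwise a nonzero linear functional $\mathcal L$ annihilates its range. Let $(\xi,\xi',\Lambda)$, with $\Lambda$ symmetric, be the gradient of $\mathcal L(x_0,B_0)$ with respect to $x_{-J},g_{-J},B_{-J}$, regarded as independent variables. This gradient is nonzero by the submersion property. Neither it nor (5.4) depends on $\Gamma_{-J}$.

Extend the chain by one backward step $s$, and put $y=B_{-J}s$, $b=s^Ty$ and $h=\Gamma_{-J}s$. The derivative of $(x_{-J},g_{-J},B_{-J})$ with respect to the new steplength is
$$\Big(s,\ h,\ \frac{hy^T+yh^T}{b}-\frac{b+s^Th}{b^2}\,yy^T\Big).$$
Since the rank cannot increase, this vector is orthogonal to $(\xi,\xi',\Lambda)$. This holds for an open set of $s$ and a dense set of symmetric matrices $\Gamma_{-J}$, and hence for all $h$.

Taking $h=0$ gives $\xi^Ts=y^T\Lambda y/b$ on an open set. The two sides are homogeneous in $s$ of degrees one and zero, so both vanish. Thus $\xi=0$ and $\Lambda=0$. Varying $h$ then gives $\xi'=0$, which is a contradiction.

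So (5.4) is a submersion. Let $f$ be near $f_1$ and let the starting data be near $(x_{-J},B_{-J})$. By the implicit function theorem, there are $J$ steplengths near 1 that lead exactly to $(x(f),B(f))$. These steps still satisfy (1.3), and we continue with the cycling run. A linear change of variables makes $B_{-J}=I$. $\square$

## 6. Some discussions

An open set of functions meets every dense class of functions. Hence, in the settings of Theorems 5.1 and 5.2, no generic assumption on $f$ can yield a global convergence theorem. Adding a sufficiently small random perturbation to $f$ does not help either.

The number seven is the smallest for which the construction of §4 works and the largest that (1.4) allows. If $\omega=e^{2\pi i/m}$ and $\zeta=\omega^2$, then (4.2) has no real root for $m=5$, and its roots are $1$ and $5/3$ for $m=6$. For $m\ge8$ the bound (1.4) is violated.

Theorem 5.1 is proved only for $n=4$. Condition (T2) fails for (4.1), so our argument does not allow further variables to be added. We do not know whether exact line searches can fail on an open set of functions of three variables. We have also not tried to optimize the ranges of $\delta_1$ and $\delta_2$.

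The starting data in Theorem 5.1 depend on $f$, and so do the steplengths in Theorem 5.2. Some such dependence is needed for cycles visited in a fixed order. Indeed, adding a small constant to $f$ near one cyclic point leaves the nearby gradients unchanged, but it eventually destroys the decrease of the function values along the run. We leave open whether the BFGS algorithm with exact line searches can fail on an open set of triples $(f,x_1,B_1)$.
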